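\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bD}{\mathbf D}
\newcommand{\hD}{\hat{\mathbf D}}
\newcommand{\bS}{\mathbf S}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bW}{\mathbf W}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{A necessary and sufficient condition for robust synchronization
of strongly coupled limit cycle oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

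\begin{document}
\maketitle

\begin{abstract}
We study smooth identical oscillators with an exponentially stable limit
cycle, coupled by an operator $g\,\bD\otimes L$. The matrices are real and
constant, and the rows of $\bD$ sum to zero. No symmetry, sign, rank, or
diagonalizability is assumed. We give an explicit condition that is necessary
and sufficient for the synchronous cycle to be locally exponentially stable
for all large $g$, robustly under perturbations of the oscillator. Outside a
meagre set of oscillators, the condition is necessary even without robustness.
When it holds, we find the limiting rate of synchronization. Necessity rests on
showing that $C^\infty$-small changes of the oscillator turn the transient
growth caused by Jordan blocks of $L$ into instability. As a corollary, we
determine all pairs $(\bD,L)$ that synchronize every exponentially stable limit
cycle. The criterion extends to all linear operators vanishing on the diagonal,
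provided that robustness refers to all smooth perturbations of the network that
keep the diagonal invariant.
\end{abstract}

\section{Introduction}

Let the local system
\begin{equation}\label{local}
\dot x=f(x),\qquad f\in C^\infty(\R^n,\R^n),\quad n\ge2,
\end{equation}
have a nonconstant periodic solution $\xi(t)$ of least period $T$. We assume
that $\xi$ is \emph{exponentially stable}: the Floquet multiplier $1$ is simple
and the others lie in the open unit disc. Join $N\ge2$ copies of (\ref{local})
into a network
\begin{equation}\label{net}
\dot x=F(x)+gDx,\qquad F(x)=\big(f(x^{(1)}),\dots,f(x^{(N)})\big),
\end{equation}
where the real matrix $D$ vanishes on the diagonal
$\Delta=\{x^{(1)}=\dots=x^{(N)}\}$. For each coupling strength $g$, the network
has the periodic solution $(\xi,\dots,\xi)$. We say that $D$
\emph{synchronizes} the oscillator if this solution is exponentially stable for
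all sufficiently large $g$. Which operators synchronize a given oscillator?
Which synchronize all of them? How much stability can be gained by
increasing~$g$?

Most work on these questions concerns separable operators $D=\bD\otimes L$,
where $\bD\in\R^{N\times N}$, $\bD\one=0$, and $L\in\R^{n\times n}$. Put
$\bS x=(x_2-x_1,\dots,x_N-x_{N-1})$ and define $\hD$ by $\bS\bD=\hD\bS$.
Medvedev \cite{M09} called $\bD$ dissipative if $\hD+\hD^\top<0$. He showed that
these are the matrices $\bQ\bS^\top\bS$ with $\bQ+\bQ^\top<0$, and proposed
dissipativity as the criterion for synchronization when $L$ is symmetric and
positive definite. It is sufficient but not necessary: take $L=I$ and
$\hD=\left(\begin{smallmatrix}-1&4\\0&-1\end{smallmatrix}\right)$. For consensus
protocols, the exact condition is that $\hD$ be Hurwitz \cite{M12}. A sufficient
condition for dissipative $\bD$ and semidefinite $L$ is proved in \cite{M11}.
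Other sufficient conditions for partial coupling are due to Hale \cite{Hale}
and to Pogromsky and Nijmeijer \cite{PN}; see also \cite{Shafi}. Pereira,
Eldering, Rasmussen, and Veneziani \cite{PERV} removed the symmetry of $L$. For
general bounded local dynamics, they showed that it is enough to have
$\re(\lambda\mu)<0$ for all eigenvalues $\lambda$ of $\hD$ and $\mu$ of $L$.
This forces $L$ to be invertible, and so excludes every coupling through a
single variable. The master stability function of Pecora and Carroll \cite{PC}
applies to any $L$, but it has to be evaluated anew for each $g$. Computations
show that it behaves in many different ways, particularly when one variable is
fed into the equation for another, so that $L$ is nilpotent \cite{Huang,Jafari}.

In this paper we impose no condition on $\bD$ or $L$ beyond $\bD\one=0$.
Theorem~\ref{main} gives a criterion that does not involve $g$. It describes
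exactly the interior of the set of oscillators synchronized by $\bD\otimes L$,
and it describes the set itself up to a meagre remainder. The cases
$\re(\lambda\mu)=0$ are the substance of the theorem. Semisimple $\mu$ lead to
averaged equations of a familiar kind. Nontrivial Jordan blocks are compatible
with robust synchrony in just one situation: $\mu=0$, the blocks have size two,
$\lambda$ is real, and a certain block of the Jacobian, multiplied by $\lambda$,
has simple negative spectrum along the cycle. For all other Jordan blocks with
$\re(\lambda\mu)=0$, the master stability function of a generic oscillator is
unbounded above. Theorem~\ref{rates} gives its order of growth.
Corollary~\ref{universal} lists the separable operators that synchronize every
oscillator. To our knowledge, no criterion for arbitrary $\bD$ and $L$ was
available before. Section~\ref{gen} treats nonseparable operators, and
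Section~\ref{ex} contains examples, one of which shows that the meagre remainder
can be nonempty.

\section{The analysis}\label{analysis}

In this section $D=\bD\otimes L$. Let $A(t)=\partial f(\xi(t))$ be the Jacobian
along the cycle, and let $\chi(g\lambda)$ be the largest Floquet exponent of
\begin{equation}\label{mse}
\dot y=\big(A(t)+g\lambda L\big)y,\qquad y\in\C^n .
\end{equation}
Here and below, exponents are real: they are the numbers $T^{-1}\log|\rho|$,
where $\rho$ is a multiplier. The spectrum of $\bD$ consists of $0$ and the
spectrum of $\hD$, with multiplicities. Bringing $\bD$ to triangular form makes
the variational equation of (\ref{net}) block triangular, with diagonal blocks
(\ref{mse}). Hence the synchronous cycle is exponentially stable if and only if
\begin{equation}\label{msf}
\chi(g\lambda)<0\quad\text{for every eigenvalue $\lambda$ of }\hD
\end{equation}
(cf.\ \cite{PC,NM}).

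For an eigenvalue $\mu$ of $L$, let $E_\mu\subset\C^n$ be the generalized
eigenspace, $P_\mu$ the spectral projector, $L_\mu=(L-\mu)P_\mu$ the nilpotent
part, and $q_\mu$ the size of the largest Jordan block. Put
$a(\lambda)=\max_\mu\re(\lambda\mu)$, and call $\mu$ \emph{critical} for
$\lambda$ if $\re(\lambda\mu)=0$. If $0$ is an eigenvalue with $q_0=2$, choose
real coordinates $(u_1,u_2,u_3)$ on $E_0$ such that
\[
L(u_1,u_2,u_3)=(0,0,u_1).
\]
The components $u_1,u_3$ have a common dimension $m\ge1$, and $u_2$ may be
absent. Let $A_{ij}(t)$ be the blocks of $P_0A(t)P_0$ in these coordinates, and
put $K(t)=A_{13}(t)$.

\begin{df}\label{adm}
A number $\lambda\ne0$ is \emph{admissible} for $f$ if $a(\lambda)\le0$ and each
critical $\mu$ satisfies one of the following conditions:
\begin{itemize}
\item[(S)] $q_\mu=1$;
\item[(J)] $\mu=0$, $q_0=2$, $\lambda$ is real, and $\lambda K(t)$ has $m$
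distinct negative eigenvalues for every $t$.
\end{itemize}
\end{df}

For admissible $\lambda$, we assign a number $\gamma_\mu$ to each critical
$\mu$. In case (S), it is the largest exponent of
\begin{equation}\label{redS}
\dot u=P_\mu A(t)u,\qquad u\in E_\mu .
\end{equation}
In case (J), let $r_1(t),\dots,r_m(t)$ be smooth real unit eigenvectors of
$K(t)$ forming a basis, and let $l_1(t),\dots,l_m(t)$ be the dual basis of row
vectors. Then $r_j(t+T)=\pm r_j(t)$. Writing $\langle\cdot\rangle$ for the mean
over a period, set
\begin{equation}\label{bj}
b_j=\Big\langle\tfrac12\,l_j\big(A_{11}+A_{33}+A_{12}A_{23}K^{-1}\big)r_j
-l_j\dot r_j\Big\rangle .
\end{equation}
We let $\gamma_0$ be the largest among $b_1,\dots,b_m$ and, if $u_2$ is present,
the exponents of
\begin{equation}\label{redJ}
\dot z=\big(A_{22}-A_{23}K^{-1}A_{12}\big)z .
\end{equation}
Finally, $\Gamma(\lambda)$ is the maximum of $\gamma_\mu$ over the critical
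$\mu$, and $\Gamma(\lambda)=-\infty$ if there are none.

We give $C^\infty(\R^n,\R^n)$ the topology of uniform convergence of each
derivative on compact sets. It is separable and completely metrizable. A
\emph{family of oscillators} is an open set $\cU$ in this space, together with
an exponentially stable periodic solution $\xi_f$ for each $f\in\cU$, such that
$\xi_f(0)$ and the least period $T_f$ are continuous in $f$. By the implicit
function theorem, every oscillator belongs to a family, and the continuation of
its cycle is locally unique up to a time shift. Time shifts affect none of the
exponents or conditions above. A set is \emph{meagre} if it is a countable union
of nowhere dense sets.

\begin{thm}\label{main}
Let $\bD$ and $L$ be real matrices with $\bD\one=0$, and let $\cU$ be a family
of oscillators. Let $\cS$ be the set of $f\in\cU$ synchronized by
$\bD\otimes L$, and let $\cG$ be the set of $f\in\cU$ such that
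\begin{equation}\label{criterion}
\text{every eigenvalue $\lambda$ of $\hD$ is admissible and satisfies }
\Gamma(\lambda)<0 .
\end{equation}
Then $\cG$ is the interior of $\cS$, and $\cS\setminus\cG$ is meagre.
\end{thm}

We derive this from a description of $\chi$ along rays. Denote by $q$ the
largest $q_\mu$ among the eigenvalues with $\re(\lambda\mu)=a(\lambda)$.

\begin{thm}\label{rates}
Fix a real matrix $L$, a complex number $\lambda\ne0$, and a family $\cU$. As
$g\to+\infty$, the following statements hold.
\begin{itemize}
\item[(i)] $\chi(g\lambda)/g\to a(\lambda)$ for every $f$.
\item[(ii)] If $\lambda$ is admissible for $f$, then
$\chi(g\lambda)\to\Gamma(\lambda)$.
\item[(iii)] Let $a(\lambda)=0$. Outside a meagre subset of $\cU$, every $f$ for
which $\lambda$ is not admissible satisfies
\[
0<\limsup_{g\to\infty}\frac{\chi(g\lambda)}{g^{1-1/q}}<\infty .
\]
\end{itemize}
\end{thm}

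Parts (i) and (ii) use classical tools: separation of fast and slow variables
\cite{KKO}, shearing, and WKB diagonalization \cite{Wasow}. The limit
(\ref{redS}) is known in several forms, among them the conditional exponents of
\cite{PCJMH} and the strong coupling limit of \cite{Burgarth}. The main new
points are (iii) and the necessity of (\ref{criterion}).

We first remove the strongly damped variables. Write $a=a(\lambda)$ and
$M=\lambda L-aI$. Let $E$ be the sum of the $E_\mu$ with $\re(\lambda\mu)=a$,
and $E'$ the sum of the others. Let $\Phi(t,t')$ be the propagator of
$\dot y=(A+gM)y$, whose largest exponent is $\chi(g\lambda)-ga$. Positive
constants $c,c',C$ may change from line to line and do not depend on $g$. All
$O(\cdot)$ terms are uniform in $t$.

\begin{lem}\label{reduce}
Put $A_d=\sum_\mu P_\mu AP_\mu$. For large $g$ there is a $T$-periodic system
\begin{equation}\label{center}
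\dot u=\big(gM+A_d(t)+O(g^{-1})\big)u,\qquad u\in E,
\end{equation}
whose largest exponent equals $\chi(g\lambda)-ga$ and is at least $-C$. Its
propagator $\Phi_E$ satisfies
\begin{equation}\label{lower}
\|\Phi(t,t')\|\ge c\,\|\Phi_E(t,t')\|\ge c',\qquad 0\le t-t'\le T .
\end{equation}
\end{lem}

\begin{proof}
For $\mu\ne\mu'$, the map $X\mapsto[M,X]$ is invertible on the matrices of the
form $P_\mu XP_{\mu'}$. So there is a smooth periodic $X(t)$ with
$[M,X]=A_d-A$. The substitution $y=(I+X/g)\tilde y$ gives the coefficient matrix
$gM+B$, where $B=A_d+O(g^{-1})$.

Use the indices $1,2$ for blocks relative to $E\oplus E'$, and consider
\[
\dot H=g(M_2H-HM_1)+R(t,H),\qquad
R(t,H)=B_{21}+B_{22}H-HB_{11}-HB_{12}H .
\]
The matrix $M_2$ is Hurwitz and $M_1$ has imaginary spectrum. Therefore
$\int_0^\infty\|e^{g\tau M_2}\|\,\|e^{-g\tau M_1}\|\,d\tau=O(g^{-1})$, and for
large $g$ the map
\[
H\mapsto\int_0^\infty e^{g\tau M_2}R\big(t-\tau,H(t-\tau)\big)
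e^{-g\tau M_1}\,d\tau
\]
is a contraction of the unit ball of continuous $T$-periodic functions. Its
fixed point solves the equation for $H$ and is $O(g^{-1})$. In the variables
$u=\tilde y_1$ and $\tilde y_2-H\tilde y_1$, the system is block triangular with
diagonal blocks
\[
gM_1+B_{11}+B_{12}H,\qquad gM_2+B_{22}-HB_{12}.
\]
The first block is (\ref{center}). The exponents of the second tend to
$-\infty$, as a quadratic Lyapunov function for $M_2$ shows. Since
$\re\tr M_1=0$, Liouville's formula gives $|\det\Phi_E(t,t')|\ge e^{-C(t-t')}$.
This bounds the spectral radius and the norm of $\Phi_E$ from below. Finally,
each solution $u$ of (\ref{center}) gives a solution $y=(I+X/g)(u+Hu)$ of
comparable norm, which proves (\ref{lower}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rates}, (i) and (ii)]
In each $E_\mu\subset E$, take a basis made of chains $e_1,\dots,e_k$ with
$\lambda L_\mu e_j=e_{j+1}$ for $j<k$ and $L_\mu e_k=0$. We say that $e_j$ has
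level $j$. Write each coordinate of $u$ of level $j$ as $g^{(j-1)/q}$ times a
new coordinate, and put $s=g^{1-1/q}$. A matrix entry leading from level $j$ to
level $i$ is multiplied by $g^{(j-i)/q}$. Thus (\ref{center}) becomes
\begin{equation}\label{scaled}
\dot v=\big(g\Sigma+sG(t)+O(sg^{-1/q})\big)v .
\end{equation}
Here $\Sigma$ is the imaginary scalar $\lambda\mu-a$ on $E_\mu$. The matrix
$G(t)$ preserves each $E_\mu$. It is the sum of $\lambda L_\mu$ and the part of
$P_\mu A(t)P_\mu$ that leads from level $q$ to level $1$. As $\Sigma$ is
skew-Hermitian in these coordinates, Lemma~\ref{reduce} yields
\begin{equation}\label{upper}
-C\le\chi(g\lambda)-ga\le Cg^{1-1/q}.
\end{equation}
This proves (i), and (ii) for $a<0$.

Now let $a=0$ and let $\lambda$ be admissible. We claim that a $2T$-periodic
linear change of variables brings (\ref{center}) to the form
\begin{equation}\label{normal}
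\dot w=\big(i\Theta_g(t)+B_0(t)+O(g^{-1/2})\big)w,
\end{equation}
where $B_0$ is block diagonal, is independent of $g$, and has largest exponent
$\Gamma(\lambda)$, while $\Theta_g(t)$ is a real scalar on each block. The
spaces $E_\mu$ of type (S) are such blocks already.

In case (J), put $u_3=\sqrt g\,v$ and $z=u_2-A_{23}K^{-1}u_1$. The terms of
order $\sqrt g$ cancel in $\dot z$. Up to terms with coefficients
$O(g^{-1/2})$, which include the remainder in (\ref{center}), we get
\begin{align*}
\dot u_1&=\sqrt g\,Kv+(A_{11}+A_{12}A_{23}K^{-1})u_1+A_{12}z,\\
\dot v&=\sqrt g\,\lambda u_1+A_{33}v,\\
\dot z&=(A_{22}-A_{23}K^{-1}A_{12})z+A_*u_1,
\end{align*}
with $A_*(t)$ smooth and independent of $g$. Write
$\lambda Kr_j=-\omega_j^2r_j$ with $\omega_j>0$, and expand $u_1=\sum p_jr_j$,
$v=\sum v_jr_j$. Then
\[
\dot p_j=-\sqrt g\,\lambda^{-1}\omega_j^2v_j+\alpha_jp_j+\cdots,\qquad
\dot v_j=\sqrt g\,\lambda p_j+\beta_jv_j+\cdots,
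\]
where
\[
\alpha_j=l_j(A_{11}+A_{12}A_{23}K^{-1})r_j-l_j\dot r_j,\qquad
\beta_j=l_jA_{33}r_j-l_j\dot r_j .
\]
The dots stand for terms in $z$ and in $p_k,v_k$ with $k\ne j$, with smooth
coefficients independent of $g$. In the variables
$w_j^\pm=\lambda p_j\pm i\omega_jv_j$ and $z$, the coefficient matrix is
$i\sqrt g\,\Omega(t)+B(t)+O(g^{-1/2})$. The matrix $\Omega$ equals $\pm\omega_j$
on $w_j^\pm$ and $0$ on $z$. The $z$-block of $B$ is the matrix in (\ref{redJ}).
The diagonal entry of $B$ at $w_j^\pm$ is
$\frac12(\alpha_j+\beta_j+\dot\omega_j/\omega_j)$, whose mean is $b_j$.

Let $B_0$ on $E_0$ consist of these diagonal blocks. The numbers $0$ and
$\pm\omega_j(t)$ are distinct for each $t$, so $i[\Omega,X]=B_0-B$ has a smooth
$2T$-periodic solution $X$. The substitution with matrix $I+g^{-1/2}X$ gives
(\ref{normal}), as claimed.

The matrix $U_g(t)=\exp\big(i\int_0^t\Theta_g\big)$ is unitary and commutes with
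$B_0$. By Gronwall's inequality for $U_g^{-1}w$, the monodromy matrix of
(\ref{normal}) is $U_g(2T)\Psi+O(g^{-1/2})$, where $\Psi$ is that of
$\dot w=B_0w$. The matrices $U_g(2T)\Psi$ are bounded and have the same spectral
radius as $\Psi$. Since the spectral radius is uniformly continuous on bounded
sets, (ii) follows.
\end{proof}

To prove necessity we must perturb $f$. The matrix $A(t)$ cannot be changed
freely, because $\dot\xi$ has to solve the variational equation. Two kinds of
perturbation will be enough.

\begin{lem}\label{realize}
(a) Let $W(t)$ be a smooth real $T$-periodic matrix with $W\dot\xi\equiv0$.
There is a smooth field $h_W$, linear in $W$ and supported in a fixed compact
set, such that $h_W(\xi(t))=0$, $\partial h_W(\xi(t))=W(t)$, and
$\|h_W\|_{C^k}\le C_k\|W\|_{C^k}$ for each $k$.

(b) Given $t_0$ and a real matrix $X$, there are fields $f_\varepsilon\to f$,
as $\varepsilon\to0$, whose cycles pass through $x_0=\xi(t_0)$ and for which
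$\partial f_\varepsilon(x_0)=A(t_0)+\varepsilon X$.
\end{lem}

\begin{proof}
(a) In a tubular neighborhood of the cycle, let $\xi(\theta(x))$ be the point of
the cycle nearest to $x$. Let $\psi$ be a cutoff supported there and equal to
$1$ near the cycle. Take $h_W(x)=\psi(x)W(\theta(x))\big(x-\xi(\theta(x))\big)$.

(b) Let $v=f(x_0)$, and let $\ell$ be a linear form with $\ell(v)=1$. The
symmetric bilinear map
\[
Q(x,y)=\ell(x)Xy+\ell(y)Xx-\ell(x)\ell(y)Xv
\]
satisfies $Q(v,\cdot)=X$. Take a smooth compactly supported map $h$ equal to
$\frac12Q(x-x_0,x-x_0)$ near $x_0$. For small $\varepsilon$, the map
$\varphi=\mathrm{id}+\varepsilon h$ is a diffeomorphism. Define $f_\varepsilon$
by $f_\varepsilon\circ\varphi=(\partial\varphi)f$. Its cycle is
$\varphi\circ\xi$, and differentiation at $x_0$ gives the stated Jacobian.
\end{proof}

Suppose that $a(\lambda)=0$ and $q\ge2$. We call $\lambda$ \emph{amplifying} for
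$f$ if, for some $t_0$ and some critical $\mu$ with $q_\mu=q$,
\begin{equation}\label{amp}
(\lambda L_\mu)^{q-1}A(t_0)\ \text{ has an eigenvalue $\nu^q$ with }\re\nu>0 .
\end{equation}
For $q\ge3$ this asks for a nonzero eigenvalue, and for $q=2$ for an eigenvalue
outside $(-\infty,0]$. It is an open condition on $f$.

\begin{lem}\label{dense}
Let $\lambda\ne0$ and $a(\lambda)=0$. If $\lambda$ is not admissible for $f$,
then it is amplifying for some oscillators arbitrarily close to $f$.
\end{lem}

\begin{proof}
Here $q\ge2$. By Lemma~\ref{realize}(b), it suffices to find $t_0$ and a real
$X$ such that $A(t_0)+\varepsilon X$ satisfies (\ref{amp}) for all small
$\varepsilon>0$.

If $q\ge3$, take a critical $\mu$ with $q_\mu=q$, any $t_0$, and $X$ with
$\tr(L_\mu^{q-1}X)\ne0$. Then the matrix in (\ref{amp}) has nonzero trace for
small $\varepsilon>0$. If $q=2$ and $\lambda L_\mu$ is not real for some
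critical $\mu$, take $X$ with $\im\tr(\lambda L_\mu X)\ne0$. Then the trace, and
hence some eigenvalue, is not real.

In the remaining case, $q=2$ and $\lambda L_\mu$ is real for each critical
$\mu$. If $L_\mu\ne0$, its range is a nonzero subspace of $E_\mu$ invariant under
conjugation. So $\mu$ is real, and then $L_\mu$ and $\lambda$ are real. Since
$\mu$ is critical, $\mu=0$. Thus (J) fails only because, for some $t_0$, the
real matrix $\lambda K(t_0)$ does not have $m$ distinct negative eigenvalues.
This matrix represents $\lambda L_0A(t_0)$ on the range of $L_0$, and $X$ can
move it in any real direction. If it has an eigenvalue outside $(-\infty,0]$,
take $X=0$. If it is singular, add $\varepsilon I$ to it. Otherwise it has real
spectrum and a multiple eigenvalue $\kappa$. It then has a real triangular form
with leading block
$\left(\begin{smallmatrix}\kappa&b\\0&\kappa\end{smallmatrix}\right)$, $b\ge0$.
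Adding $\varepsilon\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$
to this block produces nonreal eigenvalues.
\end{proof}

The next lemma combines Lidskii's description of perturbed Jordan blocks (see
\cite{MBO}) with the idea of frozen coefficients used for ill-posed Cauchy
problems \cite{Lax}. Recall that $s=g^{1-1/q}$.

\begin{lem}\label{growth}
Let $\lambda$ be amplifying for $f_0$. There are $\eta>0$, an interval
$[t_0,t_0+\delta]$, and a neighborhood $\cV$ of $f_0$ such that each $f\in\cV$
has $\delta<T_f<2T_{f_0}$ and, for large $g$,
\[
\|\Phi(t_2,t_1)\|\ge cg^{-1}e^{2\eta s(t_2-t_1)},\qquad
t_0\le t_1<t_2\le t_0+\delta .
\]
\end{lem}

\begin{proof}
Take $t_0,\mu,\nu$ from (\ref{amp}), and let $G_0$ be the matrix $G(t_0)$ of
(\ref{scaled}) for $f_0$. The chains in $E_\mu$ shorter than $q$ span a
$G_0$-invariant subspace. On the quotient, with coordinates grouped by level,
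\[
G_0(v_1,\dots,v_q)=(K_\mu v_q,v_1,\dots,v_{q-1}),
\]
where $K_\mu$ represents $(\lambda L_\mu)^{q-1}A(t_0)$ on the range of
$L_\mu^{q-1}$. As $\nu\ne0$, we have $K_\mu x=\nu^qx$ for some $x\ne0$. Then
$(\nu^{q-1}x,\dots,\nu x,x)$ is an eigenvector on the quotient, and $\nu$ is an
eigenvalue of $G_0$.

Split $E=E^+\oplus E^-$ according to whether the eigenvalues of $G_0$ have
positive or nonpositive real part. Then $E^+\ne0$. Choose $\eta>0$ and an inner
product for which all the spaces $E_{\mu'}\cap E^\pm$ are mutually orthogonal
and
\[
\re(G_0v,v)\ge3\eta|v|^2\ \text{ on }E^+,\qquad
\re(G_0v,v)\le\eta|v|^2\ \text{ on }E^- .
\]
The matrix $\Sigma$ is skew-Hermitian and preserves $E^\pm$. If $\delta$ and
$\cV$ are small, $f\in\cV$, and $g$ is large, then on $[t_0,t_0+\delta]$ the
matrix in (\ref{scaled}) differs from $g\Sigma+sG_0$ by at most $\eta s$ in
norm. For $V=|v^+|^2-|v^-|^2$ we obtain
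\[
\dot V\ge2s\big(3\eta|v^+|^2-\eta|v^-|^2-\eta|v|^2\big)=4\eta sV .
\]
If $v(t_1)\in E^+$, this gives $|v(t_2)|\ge e^{2\eta s(t_2-t_1)}|v(t_1)|$.
Undoing the scaling costs at most a factor $Cg$, and (\ref{lower}) completes the
proof.
\end{proof}

Growth on one arc of the cycle does not imply instability, since it may be
cancelled on the remaining arc. This does happen (Section~\ref{ex}, C). We now
show that the cancellation can be destroyed by a perturbation that is small in
any prescribed $C^k$ norm. The principle that robust stability limits transient
growth goes back to the $C^1$ theory of Franks and Ma\~n\'e \cite{Franks,Mane}.
Here each derivative costs only a power of $g$, which the growth in
Lemma~\ref{growth} absorbs.

\begin{lem}\label{closing}
Let $\lambda\ne0$, $a(\lambda)=0$, $k\ge1$, and $t_1<t_2<t_1+T$. Suppose that
neither $\dot\xi(t_1)$ nor $\dot\xi(t_2)$ is an eigenvector of $L$. For each
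large $g$ there is a smooth real $T$-periodic $W$, with $W\dot\xi\equiv0$ and
$\|W\|_{C^k}\le C/g$, such that the monodromy matrix $\mathcal M$ of
$\dot y=(A+W+g\lambda L)y$ satisfies
\[
|\tr\mathcal M|\ge c\,g^{-2k-4}\,\|\Phi(t_2,t_1)\| .
\]
\end{lem}

\begin{proof}
Let $\Pi(t)$ be the orthogonal projector with kernel spanned by $\dot\xi(t)$.
For $i=1,2$ and a smooth real matrix function $Y$ with compact support in
$(0,1)$, consider the $T$-periodic extension of the pulse
\[
g^{-k-1}\,Y\big(g(t-t_i)\big)\Pi(t).
\]
It annihilates $\dot\xi$, and its $C^k$ norm is $O(g^{-1})$. In the time
$\tau=g(t-t_i)\in[0,1]$, the unperturbed propagator converges uniformly to
$e^{\tau\lambda L}$. By variation of constants, adding the pulse to $A$
multiplies the propagator over $[t_i,t_i+1/g]$ on the right by $I+Z$, where
\[
Z=g^{-k-2}\big(\mathcal I_i(Y)+o(1)\big),\qquad
\mathcal I_i(Y)=\int_0^1e^{-\tau\lambda L}Y(\tau)\Pi(t_i)e^{\tau\lambda L}\,d\tau .
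\]

The matrices $\mathcal I_i(Y)$ span $\C^{n\times n}$ over $\C$. Indeed, suppose
that $\tr(\mathcal I_i(Y)X)=0$ for all $Y$. Then
$\Pi(t_i)e^{\tau\lambda L}Xe^{-\tau\lambda L}=0$ on $[0,1]$. For each column $x$
of $X$, the vector $e^{\tau\lambda L}x$ therefore stays in $\C\dot\xi(t_i)$. So
both $x$ and $Lx$ lie on this line. As $\dot\xi(t_i)$ is not an eigenvector,
$x=0$. Hence $X=0$.

For each $i$, fix $n^2$ functions $Y$ whose images under $\mathcal I_i$ form a
basis, and let $Z_{i,1},\dots,Z_{i,n^2}$ be the corresponding matrices $Z$. For
large $g$, every matrix unit is a linear combination of them with coefficients
$O(g^{k+2})$. Put
\[
\Phi_1=\Phi(t_2,t_1),\qquad\Phi_2=\Phi(t_1+T,t_2),\qquad
\beta(X,X')=\tr(\Phi_2X'\Phi_1X).
\]
The values of the bilinear form $\beta$ on pairs of matrix units are all the
products of an entry of $\Phi_1$ with an entry of $\Phi_2$. Hence some
$Z=Z_{1,j}$ and $Z'=Z_{2,j'}$ satisfy
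\[
|\beta(Z,Z')|\ge c\,g^{-2k-4}\|\Phi_1\|\,\|\Phi_2\| .
\]
On the other hand,
\[
\beta(Z,Z')=\beta(I+Z,I+Z')-\beta(I+Z,I)-\beta(I,I+Z')+\beta(I,I).
\]
The four values on the right are the traces of the monodromy matrices obtained
with both pulses, with one of them, and with neither. One of the four has
modulus at least $|\beta(Z,Z')|/4$. Since $\|\Phi_2\|\ge c'$ by (\ref{lower}),
the corresponding $W$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rates}, (iii)]
We may assume that $q\ge2$, since otherwise $\lambda$ is always admissible. The
upper bound is (\ref{upper}). For the lower bound, let $\lambda$ be amplifying
for $f_0$, and take $\cV,\eta,\delta$ from Lemma~\ref{growth}. Put
$c_0=\eta\delta/(2T_{f_0})$ and
\[
\mathcal N_j=\{f\in\cV:\ \chi(g\lambda)\le c_0g^{1-1/q}\text{ for all }g\ge j\},
\qquad j=1,2,\dots
\]
Each $\mathcal N_j$ is closed in $\cV$. Suppose that it has an interior point
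$f$.

Since $q\ge2$, the matrix $L$ is not scalar. So for almost every real matrix
$R$, none of the vectors $R\dot\xi(t)$, $t\in\mathbb Q$, is an eigenvector of
$L$. Replacing $f$ by $x\mapsto Rf(R^{-1}x)$ with such an $R$ close to $I$, we
may assume that $\dot\xi(t)$ is not an eigenvector for a dense set of $t$.
Choose $t_1,t_2\in[t_0,t_0+\delta]$ in this set, with $t_2-t_1>\delta/2$.

There is $k$ such that, whenever $W\dot\xi\equiv0$ and $\|W\|_{C^k}$ is small,
the field $f+h_W$ lies in $\mathcal N_j$ and its cycle in the family is $\xi$,
up to a time shift. Take $W$ from Lemma~\ref{closing}. The spectral radius of
$\mathcal M$ is at least $|\tr\mathcal M|/n$. By Lemma~\ref{growth}, for large
$g$ the field $f+h_W$ has
\[
\chi(g\lambda)\ge T_f^{-1}\big(\eta\delta s-C\log g\big)>c_0s .
\]
This is a contradiction, so every $\mathcal N_j$ is nowhere dense. Outside their
union, the upper limit in (iii) is at least $c_0$ on $\cV$.

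Countably many such neighborhoods cover the open set on which $\lambda$ is
amplifying. By Lemma~\ref{dense}, any other $f$ for which $\lambda$ is not
admissible lies on the boundary of this open set, and the boundary is nowhere
dense.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We have $\chi(0)=0$. So if an eigenvalue of $\hD$ is zero or has $a(\lambda)>0$,
then $\cS=\cG=\emptyset$ by (\ref{msf}) and Theorem~\ref{rates}(i). Assume that
neither occurs. Simple real eigenvalues of a real matrix persist under
perturbation and, like their eigenvectors, depend smoothly on it. Hence
admissibility is an open condition on $f$, and $\Gamma(\lambda)$ is continuous
in $f$ where it is defined. Thus $\cG$ is open, and $\cG\subset\cS$ by
Theorem~\ref{rates}(ii).

Let $\cB$ be the open set of $f$ for which some eigenvalue $\lambda$ of $\hD$ is
either amplifying, or admissible with $\Gamma(\lambda)>0$. By
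Theorem~\ref{rates}(ii) and the proof of (iii), the set $\cS\cap\cB$ is meagre.
It is enough to prove that
\begin{equation}\label{closure}
\cS\setminus\cG\subset\overline{\cB}.
\end{equation}
Indeed, $\cS\setminus\cG$ is then contained in the meagre set
$(\cS\cap\cB)\cup\partial\cB$. Moreover, by Baire's theorem the interior of
$\cS$ does not meet $\cB$. So it does not meet $\overline\cB$ either, and it
lies in $\cG$.

Let $f\in\cS\setminus\cG$. If some $\lambda$ is not admissible, then
$a(\lambda)=0$ and Lemma~\ref{dense} applies. Otherwise $\gamma_\mu\ge0$ for
some $\lambda$ and some critical $\mu$. We construct $W$, with
$W\dot\xi\equiv0$, such that replacing $A$ by $A+\varepsilon W$ leaves $K$
unchanged (if $K$ is defined) and adds $\varepsilon\langle\phi\rangle$ to
$\gamma_\mu$. Here $\phi\ge0$ will be a nonzero smooth periodic function. Then
$f+\varepsilon h_W\in\cB$ for small $\varepsilon>0$, and (\ref{closure})
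follows.

Suppose that $\mu$ is not real. Put $P=P_\mu$ and $v=P\dot\xi$, so that
$\bar P\dot\xi=\bar v$ and $P\bar P=\bar PP=0$. Take $\phi$ supported where
$v\ne0$, and set
\[
W=2\phi\,\re\big(P-|v|^{-2}vv^\top\bar P\big).
\]
If $v\equiv0$, take $\phi=1$ and $W=2\re P$. In both cases $W\dot\xi=0$,
$PWP=\phi P$, and the range of $W$ lies in $E_\mu\oplus E_{\bar\mu}$. This is
what we need.

Suppose that $\mu$ is real. If $L\dot\xi\equiv\mu\dot\xi$, then
$e^{g\lambda\mu t}\dot\xi(t)$ solves (\ref{mse}), which gives a multiplier of
modulus one for every $g$. This is impossible for $f\in\cS$. So on some interval
$\dot\xi\notin\ker(L-\mu)$, and there we can choose a smooth real row vector
$\ell(t)$ that vanishes on $\ker(L-\mu)$ and has $\ell\dot\xi=1$. With $\phi$
supported in this interval modulo $T$, set
\[
W=\phi\,\Lambda P_\mu\big(I-\dot\xi\,\ell\big),
\]
where $\Lambda=I$ in case (S) and $\Lambda(u_1,u_2,u_3)=(0,u_2,2u_3)$ in case
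(J). Then $W\dot\xi=0$, and the range of $W$ lies in $E_\mu$. In case (S),
$P_\mu WP_\mu=\phi P_\mu$. In case (J), $W_{22}=\phi I$ and $W_{33}=2\phi I$,
while $W_{11},W_{12},W_{13},W_{23}$ vanish. So all the numbers (\ref{bj}) and
all exponents of (\ref{redJ}) increase by $\varepsilon\langle\phi\rangle$.
\end{proof}

Theorem~\ref{main} also gives a condition on the coupling alone, with no
exceptional set.

\begin{cor}\label{universal}
The operator $\bD\otimes L$ synchronizes every exponentially stable limit cycle
of every smooth field on $\R^n$ if and only if one of the following holds, where
$\lambda$ and $\mu$ range over all eigenvalues of $\hD$ and $L$:
\begin{itemize}
\item[(a)] $\re(\lambda\mu)<0$;
\item[(b)] $n=2$, the eigenvalues of $L$ are not real, $\hD$ is invertible, and
$\re(\lambda\mu)\le0$.
\end{itemize}
\end{cor}

\begin{proof}
In case (a), $\Gamma=-\infty$. In case (b), $P_\mu+\bar P_\mu=I$, so each
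critical $\mu$ has
$\gamma_\mu=\re\langle\tr P_\mu A\rangle=\frac12\langle\tr A\rangle$. This is
negative by Liouville's formula. Both conditions are therefore sufficient.

Conversely, let all oscillators be synchronized. Then $\cS=\cU$ for each family,
so every oscillator satisfies (\ref{criterion}). In particular, $\hD$ is
invertible and $\re(\lambda\mu)\le0$. Suppose that (a) and (b) both fail, and
take a critical pair $\lambda,\mu$.

Case (J) is impossible: conjugating $f$ by the reflection $u_3\mapsto-u_3$,
which fixes the other generalized eigenspaces, replaces $K$ by $-K$. So
$q_\mu=1$. Let $P$ be the real spectral projector of $L$ for the set
$\{\mu,\bar\mu\}$. Liouville's formula for (\ref{redS}) gives
$\gamma_\mu\ge\langle\tr PA\rangle/\operatorname{rank}P$.

If $P\ne I$, choose coordinates in which $P$ is diagonal with first entries
$1,0$, and consider
\[
\dot x_1=\varepsilon x_1+x_2,\qquad\dot x_2=-x_1+x_2-x_2^3,\qquad
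\dot x_k=-\varepsilon x_k/n\quad(k\ge3).
\]
For $\varepsilon=0$ the first two equations form the van der Pol system. Hence
there is an exponentially stable cycle for small $\varepsilon>0$. But
$\tr PA>0$, a contradiction. If $P=I$ and $\mu$ is real, then
$\gamma_\mu=\chi(0)=0$, again a contradiction.

There remains the case where $P=I$, $\mu$ is not real, and $n\ge4$ is even. Then
$L=(\re\mu)I+(\im\mu)J$, with $J(x,y)=(-y,x)$ in suitable coordinates
$x,y\in\R^{n/2}$, and $P_\mu=(I-iJ)/2$. If $A=\diag(A',A'')$, then (\ref{redS})
has the matrix $(A'+A'')/2$. For $n=4$, let $R$ be the rotation of the plane by
$\pi/2$, let $U(x)$ have columns $x,Rx$, and consider
\[
\dot x=(1-|x|^2)x+|x|^2Rx,\qquad
\dot y=\Big(R+U(x)\begin{pmatrix}-1&2\\0&-1\end{pmatrix}U(x)^\top\Big)y .
\]
Along the cycle $x=(\cos t,\sin t)$, $y=0$, in the rotating frame $U(x(t))$, the
systems with matrices $A'$, $A''$, and $(A'+A'')/2$ acquire the constant
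matrices
\[
\begin{pmatrix}-2&0\\2&0\end{pmatrix},\qquad
\begin{pmatrix}-1&2\\0&-1\end{pmatrix},\qquad
\begin{pmatrix}-3/2&1\\1&-1/2\end{pmatrix}.
\]
The first two show that the cycle is exponentially stable. The third has
negative determinant, so $\gamma_\mu>0$. For $n>4$, append the equations
$\dot x_k=-x_k$, $\dot y_k=-y_k$, $k\ge3$. This final contradiction proves the
corollary.
\end{proof}

For symmetric positive definite $L$, the condition of the corollary says that
$\hD$ is Hurwitz. Lyapunov's theorem puts this in the form used in \cite{M09}:
\[
\bD=\bQ\,\bS^\top\bW\bS\quad\text{for some }\bW=\bW^\top>0
\text{ and some $\bQ$ with }\bQ+\bQ^\top<0 .
\]
Indeed, this formula gives $\hD=\bS\bQ\bS^\top\bW$, whence
$\bW\hD+\hD^\top\bW<0$. Conversely, if $\bW>0$ satisfies the last inequality,
the formula defines $\bQ$ on $\one^\perp$, where its quadratic form is negative
definite. One then sets $\bQ\one=-c\one$ with $c$ large. Dissipative matrices
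correspond to $\bW=I$.

\section{Generalizations}\label{gen}

A) Nonseparable coupling. Let $D$ be any real matrix vanishing on $\Delta$. Put
$S=\bS\otimes I$ and define $\hat D$ by $SD=\hat DS$. In (\ref{net}), allow $F$
to be any smooth field on $\R^{Nn}$ that is tangent to $\Delta$ and whose
restriction to $\Delta$ has an exponentially stable cycle $\xi$. This includes
identical oscillators with additional interactions that do not grow with $g$.
Define $\hat A$ by $S\,\partial F(\xi(t))=\hat A(t)S$. The cycle is
exponentially stable in the network if and only if all exponents of
\[
\dot y=\big(\hat A(t)+g\hat D\big)y
\]
are negative. This is (\ref{mse}) with $(A,L,\lambda)=(\hat A,\hat D,1)$, and we
define admissibility and $\Gamma(1)$ accordingly. Families are now open sets in
the closed subspace of $C^\infty(\R^{Nn},\R^{Nn})$ formed by the fields tangent
to $\Delta$.

\begin{thm}\label{nonsep}
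Let $D$ be a real matrix vanishing on $\Delta$. In a family of fields tangent to
$\Delta$, let $\cS$ be the set of $F$ whose cycle is exponentially stable in
(\ref{net}) for all large $g$. The interior of $\cS$ consists of the $F$ for
which $1$ is admissible and $\Gamma(1)<0$. The rest of $\cS$ is meagre.
\end{thm}

\begin{proof}
Lemma~\ref{reduce}, Theorem~\ref{rates}(i), (ii), and Lemma~\ref{growth} use
only that $A$ is real, smooth, periodic, and continuous with respect to the
field. Let $S^+$ be a right inverse of $S$, and take $\psi,\theta$ for the cycle
in $\R^{Nn}$ as in Lemma~\ref{realize}. The field
\[
h_W(x)=\psi(x)S^+W(\theta(x))Sx
\]
vanishes on $\Delta$ and adds $W$ to $\hat A$, for every smooth real periodic
$W$. It replaces both parts of Lemma~\ref{realize}, so Lemma~\ref{dense} holds.
In Lemma~\ref{closing} take $\Pi=I$. The spanning property then holds at all
times, so the hypothesis on $\dot\xi$ and the conjugation by $R$ in the proof of
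Theorem~\ref{rates}(iii) are not needed. In the proof of (\ref{closure}) take
$W=I$, which increases each $\gamma_\mu$ by $\varepsilon$ and does not change
$K$. The other steps are the same.
\end{proof}

For the field $F$ in (\ref{net}), $\hat A=I_{N-1}\otimes A$. Whenever $1$ is
admissible, the transverse exponent tends to $\Gamma(1)$, with no genericity
assumption. For example, let $N=n+1$, $e=n^{-1/2}\sum_ke_k\otimes e_k$, and
$D=S^+(ee^\top-I)S$, where $e_k$ is the standard basis of $\R^n$. Then
$\Gamma(1)=\langle\tr A\rangle/n<0$. So this operator synchronizes every
oscillator in $\R^n$, although $\hat D$ is singular. By
Corollary~\ref{universal}, no separable operator has both properties.

B) Large networks. Suppose that $-1$ is admissible for $f$ and $\Gamma(-1)<0$.
By Theorem~\ref{rates}(ii), there is $\alpha_0$, depending only on the
oscillator and on $L$, such that $\chi(-\alpha)<0$ for $\alpha\ge\alpha_0$.
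Hence a separable network of any size for which $\hD$ has real negative spectrum
has an exponentially stable synchronous cycle once $g\min|\lambda|\ge\alpha_0$.

\section{Examples}\label{ex}

A) Partial diffusive coupling. Let $L$ be symmetric, positive semidefinite, and
singular, and let $\hD$ be Hurwitz. Then (\ref{criterion}) says that
$\dot u=P_0A(t)u$ is exponentially stable on $\ker L$. The sufficient condition
of \cite{M11} amounts to negativity of the mean of the largest eigenvalue of the
symmetric part of this system, and that mean is an upper bound for $\gamma_0$.
In the neuron model of \cite{M09}, the calcium concentration obeys an equation
$\dot u=\omega\big(h(v)-u/\tau\big)$, where $v$ is the voltage and
$\omega,\tau>0$. If only the voltages are coupled, then $\Gamma=-\omega/\tau$.
Every exponentially stable cycle of that model is therefore synchronized, and
the transverse rate tends to $\omega/\tau$ for every Hurwitz $\hD$.

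B) Cross coupling. Let variable $i$ be fed into equation $j\ne i$, so that
$L=e_je_i^\top$, and write $A=(a_{kl})$. Then $m=1$ and $K=a_{ij}$. Condition
(\ref{criterion}) consists of three requirements:
\begin{itemize}
\item each eigenvalue $\lambda$ of $\hD$ is real, and $\lambda a_{ij}(t)<0$ for
all $t$;
\item $\big\langle(A^2)_{ij}/a_{ij}\big\rangle<0$;
\item the system with matrix $(a_{kl}-a_{kj}a_{il}/a_{ij})_{k,l\notin\{i,j\}}$
is exponentially stable.
\end{itemize}
In particular, cross coupling on a directed ring with $N\ge3$ never synchronizes
robustly. For $n=2$, the third requirement is empty and the second always holds,
because $(A^2)_{ij}/a_{ij}=\tr A$. For admissible $\lambda$, the limit
$\Gamma(\lambda)$ is then half the nontrivial exponent of the cycle.

Take the Brusselator $\dot x=a+x^2y-(b+1)x$, $\dot y=bx-x^2y$, where $a,b>0$,
with an exponentially stable cycle in $x>0$. Let $\hD$ have real negative
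spectrum. If $x$ is fed into the equation for $y$, then $K=x^2>0$, and the
network synchronizes robustly. If $y$ is fed into the equation for $x$, then
$K=b-2xy$. From $\langle\dot y\rangle=0$ we get
$\langle xK\rangle=-b\langle x\rangle<0$. So $K$ is negative somewhere, and
robust synchronization fails. Both conclusions agree with the computations for
$a=1$, $b=3$ in \cite{Jafari}.

C) An exceptional oscillator. On $\C^3=\R^6$, consider
\[
\dot p=(1+i-|p|^2)p,\qquad\dot u=-u+pv,\qquad\dot v=-v,
\]
with $L(p,u,v)=(p,0,u)$, and let $\hD$ have real negative spectrum. The cycle
$(e^{it},0,0)$ is exponentially stable. The matrix $K(t)$ is the rotation by the
angle $t$, so each $\lambda$ is amplifying and not admissible. The $p$-component
of (\ref{mse}) has exponents $g\lambda$ and $g\lambda-2$. The other components
satisfy
\[
\dot u=-u+e^{it}v,\qquad\dot v=g\lambda u-v .
\]
The coefficients are entire and $2\pi$-periodic, so the propagators from $t_0$
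to $t_0+2\pi$ are similar for all complex $t_0$. As $\im t_0\to+\infty$, the
system tends to a constant triangular one. Hence both multipliers equal
$e^{-2\pi}$, for every $g$. This is the mechanism behind Gasymov's potentials
\cite{Gasymov}. The synchronous cycle is thus exponentially stable for all
$g>0$, and $f\in\cS\setminus\cG$. The meagre set in Theorem~\ref{main} cannot be
removed, even if $K(t)$ is required to be invertible.

\section{Discussion}

For separable coupling, the criterion (\ref{criterion}) accounts for all robust
synchronization at large $g$ by three mechanisms. Modes with
$\re(\lambda\mu)<0$ are damped by the coupling at a rate proportional to $g$.
Semisimple critical modes must be damped by the local dynamics through
(\ref{redS}). Jordan blocks of size two at zero act as stiff springs. They
create oscillations with frequencies of order $\sqrt g$, which the local
dynamics must damp through (\ref{bj}), together with the slow modes
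(\ref{redJ}). If any mode is critical, the rate of synchronization has a finite
limit, however strong the coupling. The other critical Jordan structures
generically destroy stability along a sequence $g\to\infty$, although we do not
exclude windows of stability in between.

The results are local and deterministic, and they give no explicit threshold for
$g$. They do not decide which oscillators of the meagre exceptional set are
synchronized. For nonseparable operators, necessity is proved with respect to
perturbations of the whole network field. The corresponding classification under
perturbations of $f$ alone is not obtained here.

\end{document}
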